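# Compact Formulations for Multi-depot Routing Problems: Dominance of Lifted Path Elimination Constraints and Size Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-depot routing formulations need path elimination constraints to make each vehicle return to its own depot. Bektaş, Gouveia & Santos (2020) proved that the arc-depot assignment formulation implies the unlifted client-depot assignment constraints, and noted that the implication fails for the lifted ones. We show that, after projection onto the routing and depot selection variables, ordinary subtour elimination is all that is missing. For every $q$, the arc-depot assignment formulation with the subtour elimination constraints on at most $q$ clients dominates the generalized disaggregated Desrochers and Laporte constraints on at most $q$ clients. Consequently, on a graph with $n$ nodes, one linear program of size $O(n^3)$ dominates every path elimination system in their study, including those of exponential size. We also prove that cubic size is necessary when the depots are fewer than the clients and make up at least a fixed fraction of the nodes.

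**Keywords:** multi-depot routing; path elimination; projection; extended formulations.

## 1 Introduction

In a multi-depot routing problem (MDRP), a set of clients must be covered at minimum cost by circuits, each containing exactly one depot. Every depot is used in the fixed variant (F-MDRP), whereas the depots are selected in the location variant (L-MDRP). Formulations rely on subtour elimination constraints to exclude circuits without a depot, and on path elimination constraints to exclude circuits with several.

Compact path elimination constraints have been based on assigning arcs to depots (Albareda-Sambola et al. 2005, Bektaş 2012) and on labelling nodes or arcs (Burger et al. 2018, Aguayo et al. 2022). Exponential families intended for branch-and-cut are given by Bektaş et al. (2017) and uit het Broek et al. (2021). The closest work to ours is that of Bektaş, Gouveia & Santos (2020), henceforth BGS. They show that the arc-depot assignment system 3I implies the arc current system ARC, which implies the node current system NODE. Their Proposition 4 shows that 3I also implies the generalized client-depot assignment system GCDA.

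These implications stop at the unlifted constraints. Lifting in the manner of Desrochers & Laporte (1991), and generalizing to sets of clients and depots as in Gouveia & Pires (1999) and Erdoğan et al. (2016), leads BGS to an exponential system, GCDA-GDDL. None of their compact models is shown to dominate it, and they leave its separation and assessment for later research.

This paper determines what the lifted systems add to the bound of 3I. The results hold for both variants, and for objective functions that depend only on the routing and depot selection variables.

(i) For every $q\ge2$, adding GCDA-GDDL on sets of at most $q$ clients to 3I, with its own assignment variables, has exactly the same effect as adding the subtour elimination constraints on those sets. This follows from our main result, Theorem 1, which also contains the projected form of Proposition 4 of BGS. We prove an analogous result for ARC and the lifted node current system.

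(ii) A model of size $O(n^3)$ dominates all the path elimination systems of BGS simultaneously. The direct compact reformulation of GCDA-GDDL alone has quartic size. There are instances on which the cubic model gives the integer optimum while GCDA-GDDL gives a bound of zero.

(iii) With $p\ge6$ depots and more than $p$ clients, every valid linear system that dominates GCDA has at least $\frac12\lfloor p/3\rfloor^3$ inequalities. If also $p=\Omega(n)$, the size in (ii) is therefore optimal up to a constant factor.

The components of the model in (ii) are known; what is new is their joint strength. The substitution of variables used by BGS cannot establish it. We construct the client-depot assignment from minimum cost flows instead.

Sections 2 and 3 give the generic formulation and the subtour elimination constraints. Section 4 describes and compares the path elimination constraints, and Section 5 proves the size bound. Extensions and conclusions follow in Sections 6 and 7.

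## 2 A generic formulation

Let $G=(V,A)$ be a directed graph whose $n$ nodes are divided into depots $D=\{1,\dots,p\}$ and clients $C$, with $p\ge2$ and $|C|\ge2$. All arcs are present except loops and arcs between depots. We write $A^C$ for the arcs between clients and $A^d$ for the arcs incident with depot $d$.

The variable $x_{ij}$ indicates that arc $(i,j)$ is used, and $y_d$ that depot $d$ is used. All our linear programming relaxations contain

$$\sum_{j\in C}x_{dj}=\sum_{j\in C}x_{jd}=y_d\qquad\forall d\in D,\tag{1}$$

$$\sum_{j\in V}x_{ij}=\sum_{j\in V}x_{ji}=1\qquad\forall i\in C,\tag{2}$$

$$x\ge0,\qquad 0\le y\le1.\tag{3}$$

For the F-MDRP we also fix $y_d=1$ for all $d\in D$.

For $S\subseteq C$, let $x(S)$ be the sum of $x$ over the arcs with both ends in $S$. Let $x(\delta^-(S))$ and $x(\delta^+(S))$ be the sums over the arcs entering and leaving $S$. The same notation applies to other arc vectors. By (2),

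$$x(\delta^-(S))=|S|-x(S).\tag{4}$$

A *system* $M$ is a finite set of linear constraints on $x$, $y$ and continuous auxiliary variables, taken together with the constraints above. Its projection onto $(x,y)$ is denoted by $P(M)$. The system is *valid* if $P(M)$ contains every feasible MDRP solution. It *dominates* $M'$ if $P(M)\subseteq P(M')$, in which case its bound is at least as good for every objective function of $(x,y)$.

We write $M/M'$ for the combination of two systems with separate auxiliary variables, so that $P(M/M')=P(M)\cap P(M')$.

## 3 Subtour elimination constraints

The classical subtour elimination constraints are

$$x(S)\le|S|-1\qquad\forall\,\emptyset\ne S\subseteq C.\tag{5}$$

We denote this system by SEC, and its restriction to $|S|\le q$ by SEC$_q$. Thus SEC$_2$ consists of the inequalities $x_{ij}+x_{ji}\le1$. These are implied by the Desrochers and Laporte subtour elimination constraints, denoted by DL (BGS, Section 3.2).

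The multi-commodity flow system MCF (see Wong 1980) has, for each client $l$, a vector $f^l$ on the arcs entering clients, subject to

$$0\le f^l\le x,\qquad \sum_{j\in V}f^l_{ji}-\sum_{j\in C}f^l_{ij}=\begin{cases}1&\text{if }i=l,\\0&\text{if }i\in C\setminus\{l\}.\end{cases}\tag{6}$$

By (4) and the max-flow min-cut theorem, $P(\mathrm{MCF})=P(\mathrm{SEC})$. The system has $O(n|C|^2)$ variables and constraints.

## 4 Path elimination constraints

Section 4.1 recalls the systems of BGS, keeping their names. Section 4.2 contains the comparisons.

### 4.1 Formulations

#### 4.1.1 Node current and arc current formulations

The system NODE-DL has a variable $k_i$ for each client and the constraints

$$1+(d-1)x_a\le k_i\le p-(p-d)x_a\qquad\forall d\in D,\ i\in C,\ a\in\{(d,i),(i,d)\},\tag{7}$$

$$k_i-k_j\le(p-1)(1-x_{ij}-x_{ji})\qquad\forall(i,j)\in A^C.\tag{8}$$

It has two relaxations. In NODE, (8) is replaced by $|k_i-k_j|\le(p-1)(1-x_{ij})$. In NODE-DL$^-$, the factor $p-1$ in (8) is replaced by $p$.

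The system ARC has a variable $g_a$ for each arc and the constraints

$$g_a=d\,x_a\quad(d\in D,\ a\in A^d),\qquad x_a\le g_a\le p\,x_a\quad(a\in A^C),\qquad\sum_{j\in V}g_{ji}=\sum_{j\in V}g_{ij}\quad(i\in C).\tag{9}$$

#### 4.1.2 Client-depot assignment formulations

Here $v^i_d$ indicates that client $i$ is served from depot $d$. We write $v^i(D')=\sum_{d\in D'}v^i_d$. Every system in this class contains

$$x_{di}\le v^i_d,\qquad x_{id}\le v^i_d,\qquad v^i(D)=1\qquad\forall d\in D,\ i\in C.\tag{10}$$

The system GCDA adds

$$v^i(D')+x_{ij}\le v^j(D')+1\qquad\forall D'\subseteq D,\ (i,j)\in A^C,\tag{11}$$

and the stronger system GCDA-GDDL adds

$$v^i(D')+x(S)\le v^j(D')+|S|-1\qquad\forall D'\subseteq D,\ S\subseteq C,\ i,j\in S,\ i\ne j.\tag{12}$$

Let GCDA-GDDL$_q$ be the restriction of the latter to $|S|\le q$. Keeping only the constraints with $|D'|=1$ in GCDA, GCDA-GDDL$_2$ and GCDA-GDDL gives CDA, CDA-DDL and CDA-GDDL, respectively.

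By (4), constraints (12) require that a flow of value $1+\sum_d\max\{0,v^i_d-v^j_d\}$ can be sent from $D$ to $\{i,j\}$ within the capacities $x$. They can thus be separated with one maximum flow computation per pair of clients. Writing these flows explicitly gives a reformulation with $\Theta(n|C|^3)$ variables.

We will also consider inequalities that compare all the clients of $S$ at once:

$$\sum_{d\in D}\max_{i\in S}v^i_d+x(S)\le|S|\qquad\forall\,\emptyset\ne S\subseteq C.\tag{13}$$

They are valid because the routes enter $S$ at least as many times as there are depots serving it. Under (10) they imply (12), since

$$\sum_{d\in D}\max_{l\in S}v^l_d\ \ge\ v^i(D')+v^j(D\setminus D')=1+v^i(D')-v^j(D')\qquad\forall i,j\in S.\tag{14}$$

#### 4.1.3 Arc-depot assignment formulations

The system 3I has, for each depot $d$, a vector $z^d\ge0$ on $A^C\cup A^d$, subject to

$$\sum_{j\in C\cup\{d\}}z^d_{ji}=\sum_{j\in C\cup\{d\}}z^d_{ij}\qquad\forall d\in D,\ i\in C,\tag{15}$$

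$$z^d_a=x_a\quad(d\in D,\ a\in A^d),\qquad\sum_{d\in D}z^d_a\le x_a\quad(a\in A^C).\tag{16}$$

It has $O(p|C|^2)$ variables and constraints. Requiring equality throughout (16) gives 3I$^+$.

### 4.2 Theoretical comparisons of formulations

In our notation, Propositions 1–4 of BGS give

$$P(\mathrm{3I})=P(\mathrm{3I}^+)\subseteq P(\mathrm{ARC})\subseteq P(\mathrm{NODE}),\qquad P(\mathrm{3I})\subseteq P(\mathrm{GCDA}).\tag{17}$$

We now extend these relationships to the lifted systems.

#### 4.2.1 Comparison of the arc current and the lifted node current formulations

BGS suggest that the two-client subtour elimination constraints explain why NODE-DL sometimes gives better bounds than ARC. The following result shows that they are the only reason.

**Proposition 1.** *$P(\mathrm{SEC}_2/\mathrm{ARC})=P(\mathrm{ARC})\cap P(\text{NODE-DL})$.*

*Proof.* Adding (8) for $(i,j)$ and $(j,i)$ gives SEC$_2$, which proves one inclusion. For the other, let $(x,y,g)$ satisfy SEC$_2$/ARC. Constraints (7) read $\alpha_i\le k_i\le\beta_i$, where

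$$\alpha_i=1+\max_{d\in D}\,(d-1)\max\{x_{di},x_{id}\},\qquad\beta_i=p-\max_{d\in D}\,(p-d)\max\{x_{di},x_{id}\}.$$

The vectors $g'=g-x$ and $g''=px-g$ are non-negative and satisfy flow conservation at every client. Hence, for $S\subseteq C$ and $i,j\in S$, possibly equal,

$$g'(\delta^-(S))=g'(\delta^+(S))\ge\alpha_j-1,\qquad g''(\delta^-(S))=g''(\delta^+(S))\ge p-\beta_i.$$

Adding these inequalities and using $g'+g''=(p-1)x$ and (4), we obtain

$$\alpha_j-\beta_i\le(p-1)\,(|S|-1-x(S)).\tag{18}$$

Give each pair $\{i,j\}$ of clients the length $(p-1)(1-x_{ij}-x_{ji})$, which is non-negative by SEC$_2$. Let $\lambda$ be the resulting shortest path distance. If $S$ is the node set of an elementary shortest path from $j$ to $i$, then $\lambda(j,i)$ is at least the right-hand side of (18). Thus $\alpha_j-\lambda(j,i)\le\beta_i$ for all $i,j\in C$.

Set $k_i=\max_{j\in C}\{\alpha_j-\lambda(j,i)\}$. Then $\alpha_i\le k_i\le\beta_i$, and (8) follows from the triangle inequality. □

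#### 4.2.2 Comparison of the arc-depot assignment and the lifted client-depot assignment formulations

A solution of 3I supplies weighted routes for each depot. We want to allocate to each client one unit of route weight that includes all the routes visiting it. The allocations must also overlap, so that the clients of a set together use no more weight than can reach that set. The next lemma provides such allocations.

Its part (c) is a monotonicity argument of the kind developed for network flows by Gale & Politof (1981) and Granot & Veinott (1985). The rerouting in part (b) is in the spirit of the linkage theorem of Pym (1969). The proof uses only the max-flow min-cut and flow decomposition theorems (see Ahuja et al. 1993).

**Lemma 1.** *Let $u\ge0$ be capacities on $A^C$. Let $P_1,\dots,P_H$ be elementary directed paths on the clients, possibly consisting of a single node, with weights $w_h>0$. Suppose that the paths using any arc $a$ have total weight at most $u_a$. For $U\subseteq C$, define*

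$$\kappa(U)=\sum_{i\in C\setminus U,\ j\in U}u_{ij}+\sum_{h:\ P_h\text{ starts in }U}w_h.$$

*Then there are vectors $\theta^S\in\mathbb R^H_+$, one for each non-empty $S\subseteq C$, such that:*

*(a) $\sum_h\theta^S_h=\min\{\kappa(U):S\subseteq U\subseteq C\}$;*

*(b) $\theta^S_h=w_h$ whenever $P_h$ contains a node of $S$;*

*(c) $\theta^S\le\theta^T$ whenever $S\subseteq T$.*

*Proof.* Let $r_a\ge0$ be $u_a$ minus the total weight of the paths using $a$. Build a network with a source $s$, a sink $t$, the clients, and a copy $i_h$ of client $i$ for every path $P_h$ containing $i$. Its arcs are as follows.

| Type | Arc | Capacity | Cost |
|---|---|---|---|
| source | $e_h=(s,i_h)$, where $i$ is the first node of $P_h$ | $w_h$ | $h/(H+1)$ |
| path | $(i_h,j_h)$, for each arc $(i,j)$ of $P_h$ | $w_h$ | $0$ |
| spare | $(i,j)\in A^C$ | $r_{ij}$ | $0$ |
| exit | $(i_h,i)$ | $\infty$ | $1$ |
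| entry | $(i,i_h)$ | $\infty$ | $0$ |
| sink | $(i,t)$, for $i\in C$ | $\infty$ | $0$ |

An *$S$-flow* is a feasible $s$–$t$ flow that is zero on the arcs $(i,t)$ with $i\notin S$. Among the $S$-flows of maximum value, choose one of minimum cost and call it $\varphi^S$. Define $\theta^S_h=\varphi^S(e_h)$.

(a) Delete the sink arcs of the clients outside $S$. A cut of finite capacity has $S$ on the sink side, and has every client on the same side as all its copies. If $U$ is the set of clients on the sink side, the capacity of the cut is $\kappa(U)$. The max-flow min-cut theorem gives (a).

(b) Suppose that $P_h$ meets $S$ and that $\theta^S_h<w_h$. Let $j$ be the first node of $P_h$ such that $j\in S$ or the entry arc $(j,j_h)$ carries positive flow. Let $L$ be the path from $s$ to $j_h$ formed by $e_h$ and path arcs. No flow joins $L$ at an internal node, so every arc of $L$ carries at most $\theta^S_h$ and is unsaturated. If $j\in S$, the flow can be increased along $L$, $(j_h,j)$ and $(j,t)$, a contradiction.

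Hence $(j,j_h)$ carries positive flow. Decompose $\varphi^S$ into $s$–$t$ paths and cycles. A cycle containing an entry arc also contains an exit arc, so cancelling it would reduce the cost. Therefore $(j,j_h)$ lies on a path of the decomposition. Let $L'$ be the part of that path from $s$ to $j_h$. It visits the client node $j$, so it contains an exit arc and costs at least $1$. The path $L$ costs $h/(H+1)<1$. Moving a small amount of flow from $L'$ to $L$ gives a cheaper $S$-flow of the same value, again a contradiction.

(c) Write $\varphi=\varphi^S$ and $\psi=\varphi^T$, and note that both are $T$-flows. Call an elementary path or cycle $Q$ *conforming* if it traverses arcs forwards only where $\psi>\varphi$, and backwards only where $\psi<\varphi$. Let $\chi^Q$ be its signed incidence vector. For small $\varepsilon>0$, both $\varphi+\varepsilon\chi^Q$ and $\psi-\varepsilon\chi^Q$ lie between $\varphi$ and $\psi$ on every arc.

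There is no conforming path $Q$ from $t$ to $s$, because $\psi-\varepsilon\chi^Q$ would be a $T$-flow of larger value than $\psi$. By flow decomposition, $\psi-\varphi$ is therefore a non-negative combination of conforming $s$–$t$ paths and conforming cycles.

Suppose that $\psi(e_h)<\varphi(e_h)$. Some member $Q$ of this decomposition enters $s$ by traversing $e_h$ backwards, and so it is a cycle. It avoids $t$, since otherwise it would contain a conforming path from $t$ to $s$. It leaves $s$ along an arc $e_{h'}$ with $h'\ne h$. Its signed cost is thus $(h'-h)/(H+1)$ plus an integer, which is non-zero.

Since $Q$ uses no sink arc, $\varphi+\varepsilon\chi^Q$ is a maximum $S$-flow and $\psi-\varepsilon\chi^Q$ is a maximum $T$-flow. Either the first is cheaper than $\varphi$ or the second is cheaper than $\psi$. This contradiction proves (c). □

To state the main result without any assumption on subtours, define, for non-empty $S\subseteq C$,

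$$\rho_x(S)=\max\big\{\xi(S):\ 0\le\xi\le x\text{ on }A^C,\ \ \xi(T)\le|T|-1\ \text{ for all }\emptyset\ne T\subseteq S\big\}.$$

If $x$ satisfies (5) for every non-empty subset of $S$, then $\rho_x(S)=x(S)$. In all cases, $\rho_x(\{i,j\})=\min\{1,x_{ij}+x_{ji}\}$.

**Theorem 1.** *For every $(x,y)\in P(\mathrm{3I})$ there is a vector $v$ that satisfies (10) and*

$$\sum_{d\in D}\max_{i\in S}v^i_d+\rho_x(S)\le|S|\qquad\forall\,\emptyset\ne S\subseteq C.\tag{19}$$

*In particular, if $x$ also satisfies SEC, then $(x,v)$ satisfies (12) and (13).*

*Proof.* We extract paths from the 3I solution, compensate for any violated subtour elimination constraints, and apply Lemma 1.

Let $z$ satisfy 3I together with $(x,y)$. Each $z^d$ is a circulation on $C\cup\{d\}$. Decompose it into weighted elementary circuits, discard those that avoid $d$, and delete $d$ from the others. This leaves weighted paths on the clients, to which we give the label $d$. By (16), the paths with label $d$ that start at $i$ have total weight $x_{di}$, and those that end at $i$ have total weight $x_{id}$. The paths of all labels that use an arc $a\in A^C$ have total weight at most $x_a$.

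Next, put $\sigma(R)=|R|-1-x(R)$, and choose a partition $\Pi$ of $C$ into non-empty blocks that minimizes $\sum_{R\in\Pi}\sigma(R)$. Splitting a block into singletons cannot decrease this sum, so $\sigma(R)\le0$ for every block. Merging blocks cannot decrease it either, so every non-empty union $U$ of blocks satisfies

$$\sigma(U)\ge\sum_{R\in\Pi,\ R\subseteq U}\sigma(R).\tag{20}$$

For each block $R$ with $\sigma(R)<0$, add a path consisting of one node of $R$, with weight $-\sigma(R)$ and an arbitrary depot as its label. Set $u_{ij}=x_{ij}+1$ if $i$ and $j$ are in the same block, and $u_{ij}=x_{ij}$ otherwise. The hypotheses of Lemma 1 hold. Let $\theta^S$ be the vectors it provides.

Consider a union $U$ of $c\ge1$ blocks, and let $x^\times(U)$ be the sum of $x$ over the arcs joining different blocks of $U$. By (4),

$$\kappa(U)=x(\delta^-(U))-\sum_{R\in\Pi,\,R\subseteq U}\sigma(R)=1+\sigma(U)-\sum_{R\in\Pi,\,R\subseteq U}\sigma(R)=c-x^\times(U).\tag{21}$$

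Thus $\kappa(U)\ge1$ by (20), with equality if $U$ is a single block. A set that is not a union of blocks is entered by an arc of capacity at least $1$, so its value of $\kappa$ is also at least $1$. Lemma 1(a) now gives $\sum_h\theta^{\{i\}}_h=1$ for every client $i$.

Define

$$v^i_d=\sum_{h:\ P_h\text{ has label }d}\theta^{\{i\}}_h.$$

Then $v^i(D)=1$. By Lemma 1(b), $v^i_d$ is at least the total weight of the paths with label $d$ that contain $i$. This weight is at least $x_{di}$ and at least $x_{id}$, so (10) holds.

Finally, let $S\subseteq C$ be non-empty, and let $U$ be the union of the $c$ blocks that meet $S$. Lemma 1(c) gives $\theta^{\{i\}}\le\theta^S$ for all $i\in S$. With Lemma 1(a) and (21), we obtain

$$\sum_{d\in D}\max_{i\in S}v^i_d\le\sum_h\theta^S_h\le\kappa(U)=c-x^\times(U).$$

Every vector $\xi$ admitted in the definition of $\rho_x(S)$ satisfies

$$\xi(S)\le\sum_{R\in\Pi,\ R\subseteq U}(|S\cap R|-1)+x^\times(U)=|S|-c+x^\times(U).$$

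Adding the last two inequalities proves (19). Under SEC, (19) coincides with (13), which implies (12). □

Since $\rho_x(\{i,j\})\ge x_{ij}$, the two-client case of (19), together with (14), recovers the inclusion $P(\mathrm{3I})\subseteq P(\mathrm{GCDA})$ of BGS. For the lifted systems, the theorem gives an exact answer at each level.

**Corollary 1.** *For every $q$ with $2\le q\le|C|$,*

$$P(\mathrm{SEC}_q/\mathrm{3I})=P(\mathrm{3I})\cap P(\text{GCDA-GDDL}_q).$$

*Proof.* Under SEC$_q$ we have $\rho_x(S)=x(S)$ whenever $|S|\le q$. For these sets, (19) and (14) give (12). Conversely, adding (12) for $(i,j)$ and $(j,i)$, with the same $D'$ and $S$, gives (5) for $S$. □

We make three observations on these results. The examples have depots $1,2$ and clients $a,b,a',b'$. The fractional points have $y_1=y_2=1$, so they apply to both variants. Unlisted arcs have value zero.

i) *The dominance is strict in general.* For $0<\tau<1$, let

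$$x_{1a}=x_{ab}=x_{b2}=x_{2a'}=x_{a'b'}=x_{b'1}=\tau,$$
$$x_{1b}=x_{ba}=x_{a2}=x_{2b'}=x_{b'a'}=x_{a'1}=1-\tau.$$

This point satisfies SEC. For $\tau=1/2$, it satisfies (10), (12) and (13) with all $v^i_d=1/2$. Give cost $0$ to the twelve listed arcs and cost $1$ to all others. The bound of GCDA-GDDL is then zero.

Every circuit containing exactly one depot costs at least $1$, so every point of $P(\mathrm{3I})$ costs at least $y_1+y_2$. The bound of SEC/3I is therefore at least $2$ for the F-MDRP. It is at least $1$ for the L-MDRP, where $y_1+y_2=x(\delta^-(C))\ge1$. These are the integer optima, attained by the routes $(1,a,b,1)$ and $(2,a',b',2)$, and by the route $(1,a,b,a',b',1)$, respectively.

ii) *The system 3I cannot be replaced by its consequence GCDA.* Take $\tau=2/3$ above. Constraints (10) force $v^a=v^{b'}=(2/3,1/3)$ and $v^b=v^{a'}=(1/3,2/3)$, and these values satisfy (11). However, $x_{ab}+x_{ba}=1$, so CDA-DDL requires $v^a=v^b$. Thus SEC/GCDA does not dominate even CDA-DDL.

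iii) *The substitution used by BGS does not work.* They take $v^i_d=\sum_jz^d_{ji}$. Put $x=1/2$ in both directions along the paths $1,a,b,2$ and $1,a',b',2$. This point lies in $P(\mathrm{SEC}/\mathrm{3I})$, as is seen by taking $z=0$ on $A^C$. For every feasible $z$, conservation at $b$ gives $z^1_{ab}=z^1_{ba}$. The substitution then yields $v^a_1-v^b_1=1/2$, which violates CDA-DDL.

The last example also shows that (12) can strengthen SEC/3I if $v$ is explicitly tied to $z$. One can go further and impose $z^d(\delta^-(S))\ge v^i_d$ for each depot $d$ and each $i\in S$, from which (13) follows by summation. To our recollection, strengthenings of this kind are considered in the thesis of Santos (2019), and we claim no novelty for them or for inequalities (13) themselves. Their usual flow form needs a commodity for every depot-client pair. Theorem 1 obtains (13) from connectivity of the aggregate vector $x$ alone.

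#### 4.2.3 Summary

The comparisons combine into a single statement.

**Corollary 2.** *The system MCF/3I has $O(n|C|^2)$ variables and constraints. Its projection is the intersection of the projections of NODE, NODE-DL$^-$, NODE-DL, ARC, CDA, CDA-DDL, GCDA, CDA-GDDL, GCDA-GDDL, 3I and 3I$^+$.*

*Proof.* We have $P(\mathrm{MCF}/\mathrm{3I})=P(\mathrm{SEC}/\mathrm{3I})$. By Corollary 1, this is the intersection of the projections of 3I and GCDA-GDDL, and the latter dominates all the listed client-depot assignment systems. The remaining inclusions follow from (17) and Proposition 1. □

The results also explain a pattern in Tables 1–4 of BGS. There, the average linear programming gap of DL/3I never exceeds that of DL/CDA-DDL, and that of DL/ARC never exceeds that of DL/NODE-DL. Since DL implies SEC$_2$, both relations hold on every instance.

## 5 Size of the formulations

We now ask whether a substantially smaller system could dominate all those in Corollary 2. The proof uses the factorization argument of Yannakakis (1991), followed by a variant of the fooling set method (see Fiorini et al. 2013) in which blocks of large rank replace single entries.

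Pelleriti & Pokutta (2026) recently proved a near-cubic lower bound for the spanning tree polytope. The bound below is independent of their result and involves no subtour elimination constraints.

**Theorem 2.** *Let $6\le p<|C|$. For either variant, every valid system that dominates GCDA has at least $\frac12\lfloor p/3\rfloor^3$ inequalities, counting variable bounds. This holds for any number of auxiliary variables and equations.*

*Proof.* Let $m=\lfloor p/3\rfloor$ and $E=\{2m+1,\dots,3m\}\subseteq D$. Choose distinct clients $a_1,\dots,a_m,b_1,\dots,b_m$.

For $k,l\in\{1,\dots,m\}$ and $d\in E$, construct a solution with the routes

- $(d,a_k,b_l,d)$;
- $(i,a_i,i)$ for each $i\in\{1,\dots,m\}\setminus\{k\}$;
- $(m+j,b_j,m+j)$ for each $j\in\{1,\dots,m\}\setminus\{l\}$.

There remain $|C|-2m$ clients and $p-2m+1$ depots. As $|C|>p$, the solution can be completed so that every depot is used. It is then feasible for both variants.

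For $i,j\in\{1,\dots,m\}$ and $e\in E$, take (11) for the arc $(a_i,b_j)$ and $D'=\{i,e\}$. Together with (10), it implies

$$x_{i\,a_i}+x_{e\,a_i}+x_{a_ib_j}+\sum_{d'\in D\setminus\{i,e\}}x_{b_jd'}\le2.\tag{22}$$

Let $W$ be the matrix whose entry in row $(i,j,e)$ and column $(k,l,d)$ is the slack of (22) at the corresponding solution. Substitution gives

$$W_{(i,j,e),(k,l,d)}=\begin{cases}1&\text{if }i=k,\ j\ne l,\ e\ne d,\\1&\text{if }i\ne k,\ j=l,\ e=d,\\0&\text{otherwise.}\end{cases}\tag{23}$$

Consider a valid system with $r$ inequalities that dominates GCDA. Each inequality (22) holds on its feasible set and is tight at some feasible point. By linear programming duality, the slack of (22) is, on that set, a non-negative linear combination of the slacks of the $r$ inequalities. Fix auxiliary values for each solution constructed above and evaluate these combinations there. This gives

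$$W=W^1+\dots+W^r,$$

where every $W^t$ is non-negative and has rank at most one.

Let block $i$ be the submatrix formed by the rows and columns whose first index is $i$. By (23), block $i$ of $W$ is $(J-I)\otimes(J-I)$, where $J$ and $I$ are the $m\times m$ all-ones and identity matrices. Since $m\ge2$, it has rank $m^2$. Hence at least $m^2$ of the matrices $W^t$ are non-zero on each of the $m$ blocks.

No $W^t$ is non-zero on three blocks. Suppose otherwise, and let it be positive in row $(i_s,j_s,e_s)$ and column $(i_s,l_s,d_s)$ for $s=1,2,3$, with $i_1,i_2,i_3$ distinct. Having rank one, $W^t$ is positive on all nine entries determined by these rows and columns, and so is $W$. By (23), $j_s=l_{s'}$ whenever $s\ne s'$. Thus $j_2=l_3=j_1=l_2$. But positivity of the entry in block $i_2$ requires $j_2\ne l_2$, a contradiction.

Counting the pairs $(t,i)$ for which $W^t$ is non-zero on block $i$ gives $2r\ge m^3$. □

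**Corollary 3.** *Fix $\gamma>0$ and suppose that $\max\{6,\gamma n\}\le p<|C|$. The minimum number of inequalities in a valid system that dominates GCDA-GDDL is $\Theta(n^3)$. The same holds for systems that dominate all those listed in Corollary 2.*

*Proof.* Corollary 2 gives the upper bound. Since GCDA-GDDL dominates GCDA, Theorem 2 gives the lower bound. □

## 6 Extensions to a more general case

BGS also consider several vehicles per depot and vehicle capacities. Our comparisons extend as follows.

1. The proofs of Proposition 1, Theorem 1 and Corollary 1 do not use $y_d\le1$. They remain valid when $y_d$ counts the vehicles leaving depot $d$, with arbitrary bounds.

2. An inclusion between projections is preserved when both sides are intersected with the same set. The comparisons therefore survive the deletion of arcs. They also survive the addition of capacity or other constraints written in $x$, $y$ and separate auxiliary variables.

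Costs or further constraints placed directly on $v$, such as depot capacities, are not covered. The vector constructed in Theorem 1 need not respect them.

## 7 Concluding remarks

In the space of the routing and depot selection variables, the lifted client-depot assignment systems contribute only subtour elimination to the arc-depot assignment formulation. A cubic model therefore dominates all the path elimination systems of BGS. Its size is optimal up to a constant factor when the depots are fewer than the clients and make up at least a fixed fraction of the nodes.

These are statements about bounds and size. We have run no experiments, and those of BGS show that a stronger relaxation need not solve faster. Two questions remain open here: the minimum size when there are few depots, and whether a valid cubic formulation can imply (12) when $v$ is retained as part of the solution.
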